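# Average synaptic activity under a common stimulus: which network motifs a global inverse problem can recover

Claude

*Autonomous unpublished manuscript*

## Abstract

The average synaptic activity of a neural network is much easier to record than its individual neurons, but it is not known how much of the wiring it encodes. We answer this question for leaky integrate-and-fire neurons with short-term depression, when all neurons can be driven by one common current. The synaptic kinetics are known, and the excitability and total incoming weight of each neuron are bounded. Otherwise the network is arbitrary: it may be correlated, sparse, strongly coupled or partly inhibitory. For each rooted tree we construct a brief, strong stimulus and a linear filter that return the density of that tree from a single recording, from any initial state. The cost is polynomial in the inverse error and independent of the network size. If the initial potentials are independent and uniform, the trial average also yields rooted motifs with cycles. Conversely, in the strong firing regime and for independent, identically distributed initial states, the mean response depends on these densities only. Large dense networks therefore reveal their in-degree distribution and in-degree correlations of all orders, but not their cycles. With uniform initial potentials, a finite strongly connected network is determined up to relabelling. For heterogeneous mean-field equations with noise, repeated trials with arbitrarily weak stimuli suffice to recover the tree densities of the wiring.

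## Introduction

The wiring of a network and its dynamics can be related in two directions. In the *direct problem* the graph is given and the activity is to be predicted. In the *inverse problem* the activity is given and the graph is sought. Most inverse methods are *local*, in that they use recordings of the individual units [1]. Many neurophysiological signals, however, are averages over large populations.

Burioni, Casartelli, di Volo, Livi and Vezzani [2] formulated a *global* inverse problem for this situation. They considered leaky integrate-and-fire (LIF) neurons with short-term plasticity [3] on dense uncorrelated random graphs. Using a heterogeneous mean-field (HMF) description, they reconstructed the in-degree distribution numerically from the average synaptic field. They observed that the reconstruction fails when the field is constant, and they named inhibition, degree correlations and sparse networks as the main open extensions. Later work added inhibitory neurons and heterogeneous excitabilities, and treated imaging data [4–6]. These methods fit a distribution within an assumed family of random graphs. They do not say which properties of a general network the signal determines.

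Rigorous results cover neighbouring questions. For linear units with uniform input and output, the transfer function is governed by chain motifs [7]. A sparse network can be recovered from aggregate measurements if the nodes are perturbed one at a time and several independent aggregates are observed [8]. For the direct problem, Jabin, Poyato and Soler [9] and Jabin and Zhou [10] showed that mean-field limits on general networks are controlled by observables indexed by trees. In graph theory, tree counts characterize fractional isomorphism [11, 12]. They also characterize what message-passing networks can distinguish when the update rules may be chosen freely [13]. In a neural experiment the update rule is fixed, and there is only one scalar input and one scalar output.

In this paper we show that this single input and output already give access to every tree density, for the neuron model of [2] and at any coupling strength. We depart from [2] by allowing a stimulus common to all neurons. With independent uniform initial potentials, the response also gives the densities of rooted motifs with cycles. A matching direct theorem shows that, in the strong firing regime, the mean response contains nothing else. Our stimuli for the deterministic model are strong. For the HMF equations with noise we show that arbitrarily weak ones suffice.

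The proof uses the principle, classical in control theory, that observable quantities are closed under Lie derivatives [14]. It also uses brackets to generate polynomials in unknown parameters, as in ensemble control [15]. The new ingredient comes from synaptic depression. A rapid burst empties the synapses while barely moving the membrane potentials. Shaped pulses then act as smooth vector fields, in spite of the threshold, and they disturb the network so little that many readings fit into one recording.

## Results

### LIF neurons with short-term plasticity on an arbitrary network

Neuron $i\in\{1,\dots,N\}$ has a potential $v_i$ and fractions $x_i,y_i,z_i\ge0$ of recovered, active and inactive resources, with $x_i+y_i+z_i=1$. They evolve according to

$$
\dot v_i=a_i+I(t)-v_i+\sum_jK_{ij}y_j,\qquad
\dot x_i=\rho z_i-ux_iS_i,\qquad
\dot z_i=\lambda y_i-\rho z_i .
\tag{1}
$$

Here $S_i$ is the spike train. When $v_i$ reaches $1$, it is reset to $0$ and $x_i$ is multiplied by $1-u$. The constants $\lambda=1/\tau_{\rm in}>0$, $\rho=1/\tau_{\rm r}>0$ and $u\in(0,1]$ are known. A *stimulus* $I$ is a nonnegative piecewise continuous function on a bounded interval. The only observed quantity is

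$$
Y(t)=\langle y(t)\rangle,\qquad \langle f\rangle=\frac1N\sum_if_i .
$$

A *network* is a triple $(N,K,a)$ with real entries such that

$$
|a_i|\le R,\qquad \sum_j|K_{ij}|\le R\qquad\text{for all }i .
\tag{2}
$$

The bound $R$ is fixed but arbitrary, while $N$, $K$ and $a$ are unknown. Initial potentials lie in the invariant interval $[-2R,1)$. For statements about fluctuations we also assume

$$
\sum_i|K_{ij}|\le R\qquad\text{for all }j .
\tag{3}
$$

The model of [2] has $K_{ij}\in\{0,g/N\}$, $a_i=1.3$ and $I=0$.

### Motif densities

A *motif* $H$ is a finite directed multigraph, with loops allowed, that has a root reachable from every vertex. Each vertex $\nu$ carries an integer label $d_\nu\ge0$. The *density* of $H$ is

$$
D(H)=\frac1N\sum_{\iota:V(H)\to\{1,\dots,N\}}\ \prod_{\nu\to\nu'}K_{\iota(\nu')\iota(\nu)}\ \prod_\nu a_{\iota(\nu)}^{d_\nu}.
$$

We call $H$ a *tree* if $|E(H)|=|V(H)|-1$. All its edges then point towards the root.

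Let $k_i=\sum_jK_{ij}$ be the weighted in-degree. Stars give the joint moments $\langle a^dk^r\rangle$. Two joined stars give $\langle k^rK(k^{r'})\rangle$, the in-degree correlations across a synapse. Deeper trees give the correlations of higher order. A directed $r$-cycle gives $N^{-1}\operatorname{tr}K^r$. Summing first along a spanning tree shows that

$$
|D(H)|\le R^{\,|V|-1+\sum d_\nu}\,\big(\max_{i,j}|K_{ij}|\big)^{|E|-|V|+1}.
\tag{4}
$$

Thus only trees survive when the individual synapses become weak.

### The direct problem

We say that a stimulated network is in the *strong firing regime*, with margin $\eta>0$, if

$$
a_i+I(t)\ge1+\eta+2\sum_j\max(-K_{ij},0)\qquad\text{for all }i,t .
\tag{5}
$$

For the networks simulated in [2], this holds for every stimulus, including $I=0$. For a general network it holds with $\eta=1$ whenever $I\ge3R+2$.

**Theorem 1.** *Fix a stimulus on $[0,T]$, a law $\mu$ for the state of one neuron, and $\eta,\delta>0$. There are finitely many motifs $H_l$ and functions $\varphi_l\in L^1[0,T]$ such that*

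$$
\Big\|\,\mathbb EY-\sum_lD(H_l)\varphi_l\Big\|_{L^1}\le\delta
$$

*for every network that satisfies (5) and starts from independent states of law $\mu$. If $\mu$ is a point mass, the $H_l$ can be taken to be trees. If (3) holds, then $\mathbb E\|Y-\mathbb EY\|_{L^1}\le2\delta+CN^{-1/2}$, with $C$ independent of the network.*

This is a hard-threshold counterpart of the results of [9, 10]. We need it to show that the next theorem is optimal.

### The inverse problem

An *experiment* consists of a stimulus on $[0,T]$, a bounded filter $\varphi$ and a constant $c$. Its outcome is

$$
\widehat D=c+\int_0^T\varphi(t)Y(t)\,dt,
$$

and its *cost* is $\max(\sup I,\sup|\varphi|,|c|)$.

**Theorem 2.** *Let $D$ be a finite linear combination of motif densities. There is a constant $C$, depending only on $D,R,\lambda,\rho,u$, such that for each $\delta\in(0,\frac12]$ some experiment with $I\ge3R+2$, duration at most $\delta$ and cost at most $\delta^{-C}$ has the following properties for every network.*

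*(a) If all the motifs in $D$ are trees, then $|\widehat D-D|\le\delta$ for every initial state.*

*(b) If the initial potentials are independent and uniform on $[0,1)$, then $|\mathbb E\widehat D-D|\le\delta$. If (3) also holds, then $\mathbb E|\widehat D-D|\le\delta+CN^{-1/2}$.*

The experiment does not depend on $N$. It is also stable: a recording error of $L^1$ norm $\delta^{C+1}$ changes the outcome by at most $\delta$.

Since (a) holds from every state, experiments can be run one after another. Run them for all trees and for $\delta=\frac12,\frac13,\dots$, separated by unit pauses. The result is one fixed, locally bounded current on $[0,\infty)$ whose response determines all tree densities exactly. In particular, it determines the joint distribution of in-degrees and excitabilities. No assumption on correlations or on locking is needed.

### Dense, sparse and finite networks

Consider two sequences of networks, started from independent states with a common law $\mu$. Constant sequences are allowed. We call them *indistinguishable* if $\|\mathbb EY-\mathbb E\widetilde Y\|_{L^1}\to0$ for every stimulus that satisfies (5), with a fixed margin, along both sequences.

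**Corollary 3.**

*(i) Suppose that $\max|K_{ij}|\to0$ along both sequences, or that $\mu$ is a point mass. The sequences are indistinguishable if and only if $D(H)-\widetilde D(H)\to0$ for every tree $H$.*

*(ii) Suppose that the potential is uniform on $[0,1)$ under $\mu$. The sequences are indistinguishable if and only if $D(H)-\widetilde D(H)\to0$ for every motif $H$.*

*(iii) For $\mu$ as in (ii), two fixed strongly connected networks are indistinguishable if and only if they coincide up to a relabelling of the neurons.*

Part (i) describes the dense limit. For undirected graphs with a common excitability, it says that the response determines exactly the fractional isomorphism class of the limiting graphon, in the sense of [12].

It also shows what cannot be inferred. All networks with a given constant in-degree and a given constant excitability have the same tree densities. Two disjoint cliques and a complete bipartite graph with the same degree are an example. Hence modularity, reciprocity, triangles and the out-degree distribution cannot in general be recovered from a large dense network. Under (3), the last statement of Theorem 1 extends this conclusion to single recordings of fixed resolution.

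Sparse networks reveal much more. Suppose that $K_{ij}\in\{0,g\}$ with $g\ne0$ known, so that the in-degrees are bounded. The fraction of neurons whose incoming neighbourhood of radius $r$ is a prescribed graph is then a linear combination of motif densities (see Methods). Under the hypotheses of Theorem 2(b), including (3), one recording gives this fraction with mean error $\delta+O(N^{-1/2})$.

### Weak stimuli in the HMF equations with noise

The large currents in Theorem 2 can be avoided in a noisy population. Let $i$ now label one of $N$ classes of equal size, and replace the first equation of (1) by

$$
dv_i=\Big[a_i+I(t)-v_i+\sum_jK_{ij}\,\mathbb Ey_j\Big]dt+\sigma\,dW_i,\qquad Y=\langle\mathbb Ey\rangle,
\tag{6}
$$

where the $W_i$ are Brownian motions and $\sigma$ is known. The choice $K_{ij}=g\tilde k_i/N$ with $\sigma=0$ gives the discretized HMF equations of [2]. A general $K$ allows arbitrary correlations between classes. We write $Y_I$ for the response to $I$.

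**Theorem 4.** *Let $\sigma>0$, let $H$ be a tree with all labels zero, and let $\eta,\delta>0$. There are finitely many stimuli with $0\le I_l\le\eta$, times $t_l$ and real constants $c_0,c_l$ such that*

$$
\Big|c_0+\sum_lc_lY_{I_l}(t_l)-D(H)\Big|\le\delta
$$

*for every network and every initial law with $v_i<1$ and $\mathbb E|v_i|\le R$. The initial law may be unknown, but it must be the same in all trials.*

## Discussion

With a common stimulus, and in the strong firing regime, the global inverse problem has an exact answer. A large dense network is seen through its tree densities, of which the moments of the in-degree distribution sought in [2] are the simplest. Sparse and finite networks also show their cycles. The reason is that a random initial potential marks a neuron, so that two paths leading back to the same neuron can be recognized. When each synapse is weak, the weight of such coincidences vanishes.

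The results have several limits. They use a stimulus, and they do not settle what spontaneous activity alone determines, although Theorem 1 bounds it from above. Theorem 2 relies on the exact form of (1), in particular on the absence of a refractory period. Its exponent $C$ grows with the motif, and we have not optimized it. Theorem 4 concerns the mean-field equations (6) and gives no bound on the number of trials or on the coefficients. Condition (2) excludes the balanced scaling $K_{ij}\sim N^{-1/2}$.

The main open question is whether currents of fixed amplitude suffice in the deterministic model. It would also be useful to treat synapses with different kinetics, and to design practical stimuli for the first few motifs.

## Methods

Products of vectors are taken componentwise. Constants and $O(\cdot)$ terms never depend on $N$, on the network or on the initial state.

We use two elementary facts. First, let $D^*(H)$ be defined like $D(H)$, but with injective maps $\iota$. Sorting maps by their fibres gives

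$$
D(H)=\sum_\pi D^*(H/\pi).
$$

Here $\pi$ runs over the partitions of $V(H)$, and the quotient keeps all edges and adds the labels. Each quotient is a motif. The relation is triangular, so the $D$ and the $D^*$ have the same linear span.

Second, let $F$ be built from $a$ and from bounded functions of independent single-neuron states, using sums, products and $K$. Under (2) and (3), changing one neuron's state changes $F$ by $O(1)$ in $\ell^1$, by induction on the construction. The Efron–Stein inequality then gives

$$
\operatorname{Var}\langle F\rangle=O(1/N).
\tag{7}
$$

### A contraction for the spike times: proof of Theorem 1

Extend $I$ beyond $T$ by its final value. By (5), the total input $J_i=a_i+I+(Ky)_i$ is at least $1+\eta$ whenever $0\le y\le1$, and it is bounded above. Interspike intervals therefore lie between two positive constants, the smaller of which we call $\tau_0$. Choose $L$ with $(L-1)\tau_0>T$, and let each neuron fire only $L$ times. This changes nothing on $[0,T]$, and all spikes occur before a fixed time $T'$.

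Given trial spike times $0\le s_{j1}\le\dots\le s_{jL}\le T'$, the synaptic equations give

$$
y_j(t)=y_j(0)e^{-\lambda t}+\sum_{s_{jl}\le t}r_{jl}\,e^{-\lambda(t-s_{jl})}\in[0,1].
$$

The release $r_{jl}\ge0$ is a smooth function of $s_{j1},\dots,s_{jl}$ and of the initial state of neuron $j$. The resulting spike times $t_1<\dots<t_L$ of neuron $i$ solve

$$
\sum_{l\le k}e^{t_l}=v_i(0)+\int_0^{t_k}e^tJ_i(t)\,dt .
\tag{8}
$$

The true spike times are a fixed point of this map, which is Lipschitz because $J_i-1\ge\eta$. We show that, for large $\beta$, it is a contraction in the maximum norm of the coordinates $e^{-\beta s_{jl}}$.

Move along a segment in these coordinates, and denote derivatives along it by a prime. Suppose that $|s_{jl}'|\le\Lambda e^{\beta s_{jl}}$ for all $j,l$. Differentiating (8) gives, almost everywhere on the segment,

$$
e^{t_k}\big(J_i(t_k)-1\big)t_k'=\sum_{l<k}e^{t_l}t_l'+\sum_jK_{ij}\sum_{s_{jl}<t_k}r_{jl}e^{s_{jl}}s_{jl}'+O\big(\Lambda\beta^{-1}e^{(1+\beta)t_k}\big).
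$$

The error term is the integral against $e^t$ of the regular part of $(Ky')_i$, which is $O(\Lambda e^{\beta t})$. If a presynaptic spike coincides with $t_k$, we take one-sided derivatives. That spike is then counted either on both sides of the identity or on neither, and $I(t_k)$ is a one-sided limit.

Put $\bar y=\sum_j|K_{ij}|y_j(t_k)\le R$. Condition (5) gives $J_i(t_k)-1\ge\eta+\bar y$. For $\beta\ge\lambda$, the double sum is at most $\Lambda\bar y\,e^{(1+\beta)t_k}$ in absolute value. Hence $\Lambda_1=\max_ke^{-\beta t_k}|t_k'|$ satisfies

$$
\Lambda_1\le\frac{Le^{-\beta\tau_0}}{\eta}\Lambda_1+\Big(\frac R{R+\eta}+\frac C{\beta\eta}\Big)\Lambda .
$$

For large $\beta$ this is a contraction, uniformly in the network.

Let $\mathcal P$ be the class of vectors built from $1,a,v(0),x(0),z(0)$ by linear combinations, products and $K$. Let $\overline{\mathcal P}$ be its closure in the maximum norm, uniformly over initial states and over networks satisfying (5). This closure is stable under $K$ and under continuous functions of finitely many of its members.

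Start the iteration from constant spike times, and suppose that one iterate lies in $\overline{\mathcal P}$. The function $y_j\in L^1[0,T']$ depends continuously on finitely many bounded variables, so it ranges in a compact set. So does $(Ky)_i$, since closed convex hulls of compact sets are compact. For every continuous linear functional $\ell$ on $L^1$, the vector $\ell(Ky)=K\ell(y)$ lies in $\overline{\mathcal P}$.

By (8), the next iterate is a continuous function of $(a_i,v_i(0),(Ky)_i)$ on a compact set. The Stone–Weierstrass theorem shows that it also lies in $\overline{\mathcal P}$. Passing to the limit, so do the true spike times. Consequently there are finitely many $f_l\in\mathcal P$ and $\psi_l\in L^1$ with

$$
\Big\|Y-\sum_l\langle f_l\rangle\psi_l\Big\|_{L^1}\le\delta .
$$

Each $\langle f_l\rangle$ is a combination of sums over maps $\iota$ from a tree, weighted at each vertex by a monomial in the initial state. For a point mass these weights are constants, and we obtain tree densities. In general their expectation depends only on the fibres of $\iota$, and we obtain a combination of the $D^*(H)$. The last statement of the theorem follows from (7). ∎

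### The response to a shaped pulse

Let $\theta=v\bmod1$, and call $s=(\theta,z)$ the *reduced state*. We measure distances between reduced states in the maximum norm.

Let $\mathcal A$ be the class of complex vectors built from $a$, $z$ and $\phi(\theta)$, with $\phi\in C^\infty(\mathbb R/\mathbb Z)$, by linear combinations, products and $K$. By (2), each $f\in\mathcal A$ and each of its derivatives in $s$ is bounded uniformly in the network. For $f,g\in\mathcal A$, we write $f\partial_\theta+g\partial_z$ for the vector field $\sum_i(f_i\,\partial/\partial\theta_i+g_i\,\partial/\partial z_i)$. Such fields map $\mathcal A$ into itself. Set

$$
A=a+K(1-z),\qquad \zeta=\lambda-(\lambda+\rho)z,\qquad B_\phi=K\big(z\phi(\theta)\big)\partial_\theta+\lambda z\phi(\theta)\,\partial_z .
$$

A *profile* is a function $m\in C_c^\infty(0,1)$ with $m\ge0$ and $\int m=1$. Let $M(q)=\int_0^qm$. For $v\in[0,1]$ and $c=1-v$, define

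$$
\gamma_m(v)=-v-M(c)+\int_0^1M,\qquad \chi_m(v)=\tfrac12-uM(c)\big(1-M(c)\big).
$$

Both extend to smooth periodic functions.

For small $\epsilon$, choose an integer $n_\epsilon=O(\log(1/\epsilon))$ with $n_\epsilon>2R+2$ and $(1-u)^{n_\epsilon-2R-2}\le\epsilon^3$. Fix an offset $b\in\{0,\frac12\}$. We specify a *pulse* through the injected charge $q=\int I\,dt$, by

$$
\frac{dt}{dq}=\epsilon\,m(q-n_\epsilon-b)+\epsilon^4,\qquad0\le q\le n_\epsilon+2 .
$$

It lasts a time $O(\epsilon)$, and $3R+2\le I\le\epsilon^{-4}$.

**Lemma 5.** *If the pulse takes the reduced state $s$ to $s'$, then for every $f\in\mathcal A$*

$$
f(s')=f(s)+\epsilon Xf(s)+\epsilon^2\big(\tfrac12X^2+Z\big)f(s)+O(\epsilon^3),
\tag{9}
$$

*where*

$$
X=(A+\gamma_m)\partial_\theta+\zeta\partial_z,\qquad Z=(\gamma_1+\gamma_2A)\partial_\theta-\rho B_{\chi_m}.
$$

*The functions $\gamma_1,\gamma_2$ are smooth and periodic, and depend only on $m$. All four periodic functions are evaluated at $\theta+b$.*

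*Proof.* Let $\mathcal N$ count the spikes, and put $w=v+\mathcal N-q$. This quantity is continuous, and $\dot w=a-v+Ky$ is bounded. The total charge is an integer, so $w\equiv v$ modulo $1$ at the end of the pulse.

The first part of the pulse, $q\le n_\epsilon+b$, lasts $O(\epsilon^3)$. During it, every neuron fires at least $n_\epsilon-2R-2$ times. At its end, $x=O(\epsilon^3)$, $v\in[0,1)$, and the reduced state is $(\theta+b,z)+O(\epsilon^3)$. The part after the support of $m$ lasts $O(\epsilon^4)$.

It remains to treat the middle part. Restart $q$ and $\mathcal N$ from zero. From now on $v,z,A,\zeta$ without an argument denote values at $q=0$, and $c=1-v$. Since $w(q)=v+O(\epsilon)$, each neuron fires at most once before the end of the support of $m$. Its first spike occurs at the charge $q_*=1-w(q_*)=c+O(\epsilon)$. Up to errors $O(\epsilon^4)$,

$$
\begin{aligned}
\frac{dw}{dq}&=\epsilon m(q)\big[a+K\big(1-z(q)-x(q)\big)-w(q)-q+\mathbf 1_{q\ge q_*}\big],\\
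\frac{dz}{dq}&=\epsilon m(q)\big[\lambda-(\lambda+\rho)z(q)-\lambda x(q)\big].
\end{aligned}
\tag{10}
$$

Up to errors $O(\epsilon^2)$, it follows that $w(q)=v+\epsilon w_1(q)$ and $z(q)=z+\epsilon M(q)\zeta$, where

$$
w_1(q)=M(q)(A-v)-\int_0^qr\,m(r)\,dr+\big(M(q)-M(c)\big)_+ .
$$

To the same accuracy, $q_*=c-\epsilon w_1(c)$, and on the support of $m$

$$
x(q)=\epsilon\rho z\big[M(q)-uM(c)\mathbf 1_{q\ge q_*}\big].
$$

In particular, $\int mx\,dq=\epsilon\rho z\chi_m+O(\epsilon^2)$. Also

$$
\int m\,\mathbf 1_{q\ge q_*}\,dq=1-M(c)+\epsilon m(c)w_1(c)+O(\epsilon^2).
$$

Substituting these expansions into (10), we find that the increments of $w$ and $z$ are

$$
\begin{aligned}
\Delta w&=\epsilon(A+\gamma_m)+\epsilon^2\Big[m(c)w_1(c)-\int mw_1-\tfrac12K\zeta-\rho K(z\chi_m)\Big]+O(\epsilon^3),\\
\Delta z&=\epsilon\zeta+\epsilon^2\Big[-\tfrac12(\lambda+\rho)\zeta-\lambda\rho z\chi_m\Big]+O(\epsilon^3).
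\end{aligned}
$$

Direct integration gives $m(c)w_1(c)-\int mw_1=\alpha_1+\alpha_2A$, with $\alpha_2=m(c)M(c)-\frac12$ and

$$
\alpha_1=\tfrac v2-\tfrac12\big(1-M(c)\big)^2-m(c)\Big[vM(c)+\int_0^cr\,m(r)\,dr\Big]+\text{const}.
$$

Near $v=0$, $\alpha_1$ equals $v/2$ plus a constant. Near $v=1$, it equals $(v-1)/2$ plus the same constant. Near both ends $\alpha_2=-\frac12$. So both functions are smooth on the circle, and the $O(\epsilon^3)$ displacement in the first part of the pulse does not affect the expansion.

Finally,

$$
X(A+\gamma_m)=-K\zeta+\gamma_m'(A+\gamma_m),\qquad X\zeta=-(\lambda+\rho)\zeta .
$$

Taylor's formula now gives (9), with $\gamma_1=\alpha_1-\frac12\gamma_m\gamma_m'$ and $\gamma_2=\alpha_2-\frac12\gamma_m'$. ∎

### Readings that barely disturb the network

Call $f\in\mathcal A$ *readable* if there is a constant $C$ with the following property. For each $\delta\in(0,\frac12]$, some experiment with $I\ge3R+2$, duration at most $\delta$ and cost at most $\delta^{-C}$ returns $\langle f\rangle(s)$ within $\delta$ and moves $s$ by at most $\delta$. This must hold for every network and every initial state. We allow complex filters and take real parts at the end.

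Readable elements form a vector space, because experiments can be concatenated and each $\langle f\rangle$ is Lipschitz. Let $\mathfrak L$ be the set of vector fields with coefficients in $\mathcal A$ that map readable elements to readable elements. It is a complex Lie algebra.

**Lemma 6.** *The element $z$ is readable. For every profile and offset, $X$ and $Z$ belong to $\mathfrak L$.*

*Proof.* Inject the charge $2n_\epsilon$ at the constant current $\epsilon^{-4}$. This moves $s$ by $O(\epsilon^3)$. During the second half of the injection, $x=O(\epsilon^3)$. The time average of $1-Y$ over that half is therefore $\langle z\rangle+O(\epsilon^3)$.

Let $f$ be readable. Read it with tolerance $\epsilon^3$, apply the pulse, and read it again. By (9), the difference of the readings, divided by $\epsilon$, is $\langle Xf\rangle(s)+O(\epsilon)$. The duration and the total disturbance are $O(\epsilon)$, and the cost is polynomial in $1/\epsilon$. Hence $X\in\mathfrak L$.

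Now $f$, $Xf$ and $X^2f$ are all readable. Read them with tolerance $\epsilon^3$, apply the pulse, and read $f$ again. By (9), a linear combination of these four readings, with coefficients $O(\epsilon^{-2})$, equals $\langle Zf\rangle(s)+O(\epsilon)$. Hence $Z\in\mathfrak L$. ∎

### Generating the motifs: proof of Theorem 2

Put $e_n=e^{2\pi\mathrm in\theta}$ and $\partial=\partial_\theta/2\pi\mathrm i$, so that $\partial e_n=ne_n$. Put also $B_n=B_{e_n}/2\pi\mathrm i$.

**Step 1: the fields $\phi(\theta)\partial$.** For two profiles with offset zero,

$$
X_m-X_{\tilde m}=\Big(\phi-\int_0^1\phi\Big)\partial_\theta,\qquad\phi(v)=(\widetilde M-M)(1-v).
\tag{11}
$$

Every real function in $C_c^\infty(0,1)$ is a multiple of such a $\phi$: take $m>0$ on the relevant compact set and perturb $M$ slightly. The two offsets and a partition of unity then give all fields $\phi\partial$ with $\phi$ of mean zero. Since $[e_{-1}\partial,e_1\partial]=2\partial$, we conclude that $\phi\partial\in\mathfrak L$ for every smooth periodic $\phi$.

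Let $\mathcal F$ be the set of $f\in\mathcal A$ that do not depend on $\theta$ and satisfy $fe_p\partial\in\mathfrak L$ for all $p\in\mathbb Z$. It suffices to check one value of $p$, by at most two applications of

$$
[e_n\partial,fe_p\partial]=(p-n)fe_{p+n}\partial .
$$

**Step 2: the fields $B_\phi$.** By Step 1, $X_0=A\partial_\theta+\zeta\partial_z$ lies in $\mathfrak L$. So does $[X_0,\phi\partial_\theta]=A\phi'\partial_\theta$. Thus $A\in\mathcal F$, and $A\phi\partial\in\mathfrak L$ for every $\phi$. The formula for $Z$ then shows that $B_{\chi_m}\in\mathfrak L$.

Given a real $\phi\in C_c^\infty(0,1)$, choose a profile with $m>0$ and $M<\frac12$ on the support of $\phi(1-\cdot)$. For small $\kappa>0$, the equation

$$
\widetilde M(1-\widetilde M)=M(1-M)+\kappa\,\phi(1-\cdot)
$$

defines another profile, with $\chi_m-\chi_{\tilde m}=u\kappa\phi$. Using both offsets, we obtain $B_\phi\in\mathfrak L$ for every smooth periodic $\phi$.

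**Step 3: one synapse.** Let $C_{p,n}=e_pK(ze_n)\partial$. The identities

$$
[e_p\partial,B_n]=nB_{n+p}-pC_{p,n},\qquad[e_{-1}\partial,C_{1,n}]=2C_{0,n}+nC_{1,n-1}
\tag{12}
$$

show that all $C_{p,n}$ lie in $\mathfrak L$. So does $ze_n\partial_z$, which is a multiple of $B_n-C_{0,n}$.

Removing multiples of $C_{0,0}$ and $z\partial_z$ from $X_0$ leaves $(a+K1)\partial_\theta+\lambda\partial_z$. The bracket of $z\partial_z$ with this field is $-\lambda\partial_z$. Therefore $\partial_z\in\mathfrak L$, and

$$
G_{p,n}=[\partial_z,C_{p,n}]=e_pK(e_n)\partial\in\mathfrak L .
$$

Subtracting $\lambda\partial_z$ and a multiple of $G_{0,0}$, we find that $a\in\mathcal F$. Applying $ze_n\partial_z$ and then $\partial_z$ to $z$ shows that $e_n$ is readable.

**Step 4: trees.** For $f,g\in\mathcal F$,

$$
[f\partial,ge_1\partial]=fg\,e_1\partial,\qquad[fe_{-1}\partial,G_{-1,1}]=e_{-1}K(f)\,\partial .
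\tag{13}
$$

So $\mathcal F$ contains $1$ and $a$, and it is closed under products and under $K$. Every $f\in\mathcal F$ is readable, since $(fe_{-1}\partial)e_1=f$.

For a tree $H$ with root label $d$ and branches $H_1,\dots,H_r$, define recursively

$$
f_H=a^d\prod_jKf_{H_j}.
$$

Then $f_H\in\mathcal F$ and $\langle f_H\rangle=D(H)$. This proves (a).

**Step 5: cycles.** Let $H$ be any motif. Treat each factor $a$ as an extra loop carrying the matrix $\operatorname{diag}(a)$. For such a loop, the analogue of $G_{p,n}$ is $ae_{p+n}\partial\in\mathfrak L$. Number the edges $1,\dots,r$ so that the head of each edge is the root or the tail of an earlier edge.

Place one *slot* at the root, and one at each end of each edge. We give the slots integer frequencies. Single out one slot at each vertex, and give all other slots distinct powers of $3$. Give each singled-out slot minus the sum of the other frequencies at its vertex. A set of slots then has total frequency zero if and only if, at each vertex, it contains all the slots or none.

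Let $n_0$ be the frequency of the root slot. Let $p_l$ and $n_l$ be the frequencies at the head and tail of edge $l$. The element

$$
F=G_{p_r,n_r}\cdots G_{p_1,n_1}e_{n_0}
$$

is readable and does not depend on $z$. Expanding it writes $\langle F\rangle$ as $1/N$ times a sum over maps $\iota$ from slots to neurons. Each term is the product of the matrix entries along the edges, of the characters of the slots, and of a factor $\prod_l\omega_l$. Here $\omega_l$ is the total frequency of the earlier slots that $\iota$ sends to the same neuron as the head slot of edge $l$. The earlier slots are the root slot and those of edges $1,\dots,l-1$.

For independent uniform phases, the product of characters has mean $1$ if every fibre of $\iota$ has total frequency zero, and mean $0$ otherwise. So only maps that factor through $V(H)$ contribute, and

$$
\mathbb E\langle F\rangle=\sum_\pi c_\pi D^*(H/\pi),
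$$

with constants $c_\pi$ independent of the network.

For the partition into singletons, each $\omega_l$ is the total frequency of a nonempty proper subset of the slots at one vertex. It is therefore nonzero, and so is the coefficient of $D^*(H)$. By induction on $|V(H)|$, every $D^*(H)$ equals $\mathbb E\langle F\rangle$ for some readable $F$ that does not depend on $z$. The same then holds for every linear combination of motif densities. Together with (7), this proves (b). ∎

### Proof of Corollary 3 and of the neighbourhood statement

In (i) and (ii), sufficiency follows from Theorem 1 and (4). Necessity follows from Theorem 2, whose stimuli satisfy (5) for every network.

For (iii) we adapt an argument of Lovász [16]. Suppose that two strongly connected networks have the same densities, and hence the same $D^*$. Let $H$ be the graph of nonzero entries of $K$, with every edge doubled. Then $D^*(H)>0$ for the first network, so $\widetilde N\ge N$. By symmetry, $\widetilde N=N$.

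Choose a polynomial in the entries of a network that equals $1$ at $(K,a)$ and vanishes at every other point among the relabellings of the two networks. Multiply it by the edge monomial of $H$, and sum over all relabellings. The result is a linear combination of injective motif densities, and it is positive for the first network. It is therefore positive for the second, so some relabelling of the second network equals $(K,a)$. The converse is immediate. ∎

Now let $K_{ij}\in\{0,g\}$. The incoming neighbourhood of radius $r$ of a neuron is the rooted graph induced on the neurons that reach it in at most $r$ steps. Its copies of a given graph $H$ are counted, up to the number of automorphisms of $H$, by injective maps with three kinds of weights:

- a factor $K_{ij}/g$ for each edge;
- a factor $1-K_{ij}/g$ for each non-edge;
- at each vertex at distance less than $r$ from the root, the indicator that its in-degree is the same as in $H$.

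In-degrees take finitely many values, so each indicator is a polynomial in the in-degree. Multiplying by an in-degree amounts to attaching a leaf. Expanding the product gives a linear combination of motif densities.

### Noise and analytic continuation: proof of Theorem 4

**Step 1: weak stimuli determine the response to strong ones.** Consider one neuron with a deterministic total input $J$. By Girsanov's theorem, its mean activity is

$$
\mathcal R[J](t)=\mathbb E\Big[y^0(t)\exp\Big(\frac1\sigma\int_0^tJ\,dW-\frac1{2\sigma^2}\int_0^tJ^2\Big)\Big],
$$

where $y^0\in[0,1]$ is the activity with zero input. The right side is holomorphic in complex $J$. On bounded sets, the Cauchy–Schwarz inequality gives

$$
\big|\mathcal R[J](t)-\mathcal R[\tilde J](t)\big|^2\le C\int_0^t|J-\tilde J|^2,
$$

uniformly in the initial law.

Fix a stimulus $I$ on $[0,T]$. For the stimulus $\xi I$, equation (6) is the fixed point problem

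$$
\bar y_i=\mathcal R_i\big[a_i+\xi I+(K\bar y)_i\big].
$$

On bounded sets, this map contracts the norm $\max_i\sup_te^{-\beta t}|\bar y_i(t)|$ by a factor $\frac12$, once $\beta$ is large. For real $\xi$ it preserves $0\le\bar y\le1$, so it has a unique solution. For complex $\xi$ close to $\xi_0\in[0,1]$, it preserves the ball of radius $e^{-\beta T}$ around the solution at $\xi_0$.

Thus $\xi\mapsto Y_{\xi I}(T)$ extends to a holomorphic function, bounded by $2$, on a convex neighbourhood of $[0,1]$. This neighbourhood does not depend on the network or on the initial law. Map it conformally onto the unit disc, fixing $0$, and truncate the Taylor series. This approximates the value at $\xi=1$, uniformly, by a combination of derivatives at $\xi=0$. Those derivatives are uniform limits of finite differences with arbitrarily small $\xi\ge0$. It is therefore enough to prove the theorem without the bound $I_l\le\eta$.

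**Step 2: readable elements.** Let $\mathcal S$ be the space of functionals of the network and initial law that can be approximated by linear combinations of $1$ and of responses $Y_I(t)$. We require the approximation to be uniform on each set $\max_i\mathbb E|v_i|\le R'$. We have

$$
-|v(0)|-2Rt-2\sigma\sup_{[0,t]}|W|\le v(t)\le1,
$$

so such moment bounds propagate. Hence a member of $\mathcal S$, evaluated at the end of a fixed stimulus, is again in $\mathcal S$.

Redefine $\mathcal A$ by reading $Kf$ as $K\,\mathbb Ef$ and $\langle f\rangle$ as $\langle\mathbb Ef\rangle$. Call $f$ readable if $\langle f\rangle\in\mathcal S$, and define $\mathfrak L$ as before. Each $\langle f\rangle$ is Lipschitz for the distance $\max_i\mathbb E|s_i-s_i'|$. Its derivative along a bounded random direction is Lipschitz in the same sense, both in the state and in the direction. All limits below are uniform.

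A *burst* delivers a charge $n+b$ in a time $t_0$. Let $t_0\to0$ and then $n\to\infty$. In probability, $s\to(\theta+b,z)$, while $x$ and the negative part of $v$ tend to zero. Therefore $z$ is readable, and rotations of $\theta$ preserve readability.

**Step 3: the fields $\phi\partial$ and $B_\phi$.** Consider the stimulus $dt/dq=\epsilon m(q)+\epsilon^4$, $0\le q\le1$. Compare two profiles $m$ and $\tilde m$, using the same Brownian paths. The two stimuli have the same duration.

As before, put $w=v+\mathcal N-q$. Now $dw=(a-v+Ky)\,dt+\sigma\,dW$, so $\mathbb E\sup|w-v(0)|=O(\sqrt\epsilon)$. Moreover, $\mathcal N$ is the positive part of the integer part of the running maximum of $w+q$. Writing $v,x,y$ for initial values and $c=1-v$, we get, with errors $o(\epsilon)$ in mean,

$$
\int\mathcal N\,dt=\epsilon\big(1-M(c)\big),\qquad\int y(t)\,dt=\epsilon\big[y+ux\big(1-M(c)\big)\big].
$$

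Here $M(c)=1$ for $c\ge1$. The noise increments cancel in the comparison. The two final reduced states therefore differ by $\epsilon U+o(\epsilon)$ in mean, where

$$
U=\Big(\phi(v)-\int_0^1\phi\Big)\partial_\theta+u\Big[K\big(x\phi(v)\big)\partial_\theta+\lambda x\phi(v)\,\partial_z\Big].
$$

The function $\phi$ is that of (11), extended by zero to $v<0$. Both final states tend to $s$. Hence $U\langle f\rangle\in\mathcal S$ for every readable $f$.

Evaluate this functional after a burst of integer charge. In the limit, $x=0$ and $\phi(v)=\phi(\theta)$, so $(\phi-\int\phi)\partial_\theta\in\mathfrak L$. Rotations and the bracket $[e_{-1}\partial,e_1\partial]$ then give all fields $\phi\partial$.

Next, evaluate it after such a burst followed by a pause of length $\tau$ with $I=0$. Take the limit of the burst first. Outside an event of probability $o(\tau)$, $w$ moves by at most $\tau^{1/3}$ during the pause. Off that event we have $\phi(v)=\phi(\theta)$. Also, a neuron with $\phi(v)\ne0$ has not fired during the pause, so that $x=\rho\tau z+O(\tau^2)$. Thus, in mean,

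$$
U-\Big(\phi(\theta)-\int_0^1\phi\Big)\partial_\theta=u\rho\tau B_\phi+o(\tau).
$$

The field subtracted on the left is in $\mathfrak L$. Dividing by $\tau$ and letting $\tau\to0$ shows that $B_\phi\in\mathfrak L$. Rotations extend this to every smooth periodic $\phi$.

**Step 4: trees.** The identities (12) and (13) use only the linearity of $K$. By (12), all $C_{p,n}$ and $ze_n\partial_z$ lie in $\mathfrak L$, so $ze_1$ is readable.

Use (13) with the operator $f\mapsto K(zf)$ in place of $K$, and with $C_{-1,1}$ in place of $G_{-1,1}$. This is legitimate because none of the fields involved changes $z$. Let $f_H^z$ be defined like $f_H$, with this operator. Then $f_H^z\in\mathcal F$, and $zf_H^z=(f_H^ze_{-1}\partial)(ze_1)$ is readable.

Finally, evaluate $\langle zf_H^z\rangle$ after a constant current $I_0$ of duration $T_0$. As $I_0\to\infty$, the number of spikes in every time interval diverges in probability. Hence $\mathbb Ex(t)\to0$ for each $t>0$. Since $\dot z=\lambda-(\lambda+\rho)z-\lambda x$, letting $T_0\to\infty$ afterwards gives $z\to z_*=\lambda/(\lambda+\rho)$ in mean. Therefore

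$$
\langle zf_H^z\rangle\to z_*^{|V(H)|}D(H),
$$

and $D(H)\in\mathcal S$. By Step 1, this proves the theorem. ∎
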